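\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{An elementary proof of the duality theorem for the communication
complexity of finite two-party processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The cost of classically simulating a two-party process with finitely many
inputs and outcomes is governed by the minimum of a mutual information under
marginal constraints. Montina and Wolf showed that, for a fixed distribution of
the sender's input, this minimization is the dual of a geometric program. They
inferred from Slater's theorem that the two optimal values coincide. We give a
self-contained proof of both statements that uses no duality, separation or
minimax theorem. The constraints of the geometric program are replaced by a
single penalty, proportional to the sum of the $n$-th powers of the constraint
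functions. Setting the gradient to zero then yields an exactly feasible point
of each problem, and the two objective values differ by an entropy divided
by $n$.
\end{abstract}

\section{Introduction}

A few qubits can sometimes do the work of a very long classical
message~\cite{buhrman}. How can one certify that a given process has no cheap
classical simulation? Montina, Pfaffhauser and Wolf expressed the asymptotic
simulation cost through a convex minimization~\cite{mpw}. Montina and Wolf then
showed that, for a fixed input distribution, this minimization is dual to a
geometric program with the same optimal value~\cite{mw}. Thus, the feasible
points of that program are certificates, and they can be made arbitrarily
tight. Rate-distortion theory has a similar dual~\cite{gallager,chiang}.

The proof in Ref.~\cite{mw} computes the Lagrange dual of the geometric
program. A second proof, in Ref.~\cite{mw2}, dualizes in the opposite
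direction. In both, the hard part, that tight certificates exist, is delegated
to Slater's theorem, which rests on the separation of convex
sets~\cite[Sec.~5.3.2]{boyd}.

In this paper, we obtain the certificates directly, for every finite process
and every input distribution. The geometric program maximizes a linear function
$J$ under constraints $F(\vec s)\le1$. We instead maximize
$J-\frac1n\sum_{\vec s}F(\vec s)^n$ with no constraint. The vanishing of the
gradient says that a certain channel is feasible for the minimization problem.
The output distribution of this channel is $F^n$. Since a probability cannot
exceed $1$, the discarded constraints hold automatically. Taking a logarithm
shows that the two objective values differ by $O(1/n)$. The only tools are the
inequality $\log x\le x-1$, the compactness of closed bounded sets, and the
vanishing of derivatives at an unconstrained maximum.

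Several ingredients are known. The easy inequality is the usual Gibbs argument,
as in Refs.~\cite{gallager,mw2}. Beltrami~\cite{beltrami} and
McShane~\cite{mcshane} proved multiplier rules by means of penalties. Our
penalty is the exponential penalty for the constraints $\log F\le0$, whose
connection with entropy is well studied~\cite{tseng,cominetti,weed}. The
closest computation for the present problem is in the algorithm of Hansen,
Montina and Wolf~\cite{hmw}. It obtains a feasible channel by maximizing
$J-\sum_{\vec s}R(\vec s)F(\vec s)$ and then updates the weights $R$
iteratively. Our contribution is the observation that, with the $n$-th power,
one maximization gives feasibility in both problems together with an exact
formula for the gap.

Let us describe the setting. Alice holds an input $a$ from a finite set, for
example the label of a quantum state that she sends to Bob. Bob holds an input
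$b\in\{1,\dots,M\}$, for example the label of a measurement, and obtains an
outcome $s\in\{1,\dots,d\}$ with probability $P(s|a,b)$. Following
Ref.~\cite{mw}, we call any such conditional probability a C-box. It need not
come from quantum theory and it may have zeros, as it does for the
deterministic functions of Yao's model~\cite{yao}.

\smallskip
\noindent{\bf Definition.} The set $\mathcal V$ consists of the channels
$r(\vec s|a)$, with output $\vec s=(s_1,\dots,s_M)$, such that
\begin{equation}\label{V}
r(\vec s|a)\ge0,\qquad \sum_{\vec s:\,s_b=s}r(\vec s|a)=P(s|a,b)
\end{equation}
for all values of the arguments.
\smallskip

Note that Eq.~(\ref{V}) implies $\sum_{\vec s}r(\vec s|a)=1$. The set
$\mathcal V$ is compact and contains the product channel
$\pi(\vec s|a)\equiv\prod_bP(s_b|a,b)$. Given an input distribution $\rho(a)$,
we write $r(\vec s,a)\equiv\rho(a)r(\vec s|a)$ and
$r(\vec s)\equiv\sum_ar(\vec s,a)$. The mutual information and its minimum are
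\begin{equation}\label{I}
I(r)\equiv\sum_{\vec s,a}r(\vec s,a)\log\frac{r(\vec s|a)}{r(\vec s)},
\qquad
\mathcal I\equiv\min_{r\in\mathcal V}I(r).
\end{equation}
Terms of zero weight are omitted from all averages. Logarithms are natural, so
values in bits are obtained by dividing by $\log2$.

The asymptotic communication complexity of the C-box is
$\mathcal C_{ch}^{asym}=\max_{\rho(a)}\mathcal I$~\cite{mpw,mw}. This fact
motivates the theorem, but plays no role in its proof. Like the theorem of
Ref.~\cite{mw}, ours concerns finite sets. We do not discuss the continuous
formulation or the examples that follow it there.

\section{Duality}

Fix $\rho(a)$. For any function $\alpha(\vec s,a)$, let
\begin{equation}
F_\alpha(\vec s)\equiv\sum_a\rho(a)e^{\alpha(\vec s,a)}.
\end{equation}
The geometric program has variables $\lambda(s,a,b)$. With
$\Lambda(\vec s,a)\equiv\sum_b\lambda(s_b,a,b)$, it is the maximization of
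\begin{equation}\label{J}
J(\lambda)\equiv\sum_{s,a,b}\rho(a)P(s|a,b)\lambda(s,a,b)
\end{equation}
under the constraints
\begin{equation}\label{feas}
F_\Lambda(\vec s)\le1\quad\text{for all }\vec s.
\end{equation}
Inputs with $\rho(a)=0$ contribute nothing to $I$, $J$ or $F$, so we discard
them.

If $P(s|a,b)=0$, the entry $\lambda(s,a,b)$ is absent from $J$, and lowering it
only helps the constraints. As in Ref.~\cite{mw2}, we may set it to $-\infty$,
with $e^{-\infty}=0$. We call $\lambda$ {\it reduced} if all these entries are
$-\infty$ and the others, the {\it free} entries, are real.

The Lagrangian of Ref.~\cite{mw} is obtained by writing the constraints as
$F_\alpha\le1$ and $\alpha=\Lambda$. With real variables $\lambda,\alpha$ and
multipliers $\eta(\vec s)\ge0$ and $r(\vec s,a)=\rho(a)r(\vec s|a)\in\mathbb R$,
it is
\begin{equation}\label{L}
\begin{split}
\mathcal L={}&J(\lambda)+\sum_{\vec s}\eta(\vec s)[1-F_\alpha(\vec s)]\\
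&+\sum_{\vec s,a}r(\vec s,a)[\alpha(\vec s,a)-\Lambda(\vec s,a)].
\end{split}
\end{equation}
It enters only part (ii) below.

\smallskip
\noindent{\bf Theorem} (Montina and Wolf~\cite{mw}){\bf .}
For every finite C-box and every input distribution, the following hold.

(i) The supremum of $J$ over the real $\lambda$ satisfying
Ineqs.~(\ref{feas}) equals $\mathcal I$. The supremum over the reduced
$\lambda$ satisfying them is also $\mathcal I$, and it is attained.

(ii) The Lagrange dual of this maximization is the minimization of $I$ over
$\mathcal V$. That is, $\min_{\eta\ge0}\sup_{\lambda,\alpha}\mathcal L$ equals
$I(r)$ if $r\in\mathcal V$, and $+\infty$ otherwise.

\smallskip
\noindent{\it Proof.}
By Eq.~(\ref{V}), every real or reduced $\lambda$ satisfies
\begin{equation}\label{avg}
J(\lambda)=\sum_{\vec s,a}r(\vec s,a)\Lambda(\vec s,a)
\quad\text{for all }r\in\mathcal V.
\end{equation}

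{\it Step 1: feasible points are lower bounds.}
For $r\in\mathcal V$ and any $\alpha$, the inequality $\log x\le x-1$ gives
\begin{equation}\label{gibbs}
\begin{split}
&\sum_{\vec s,a}r(\vec s,a)\alpha(\vec s,a)-I(r)\\
&\qquad=\sum_{\vec s,a}r(\vec s,a)
\log\frac{r(\vec s)e^{\alpha(\vec s,a)}}{r(\vec s|a)}\\
&\qquad\le\sum_{\vec s}r(\vec s)[F_\alpha(\vec s)-1].
\end{split}
\end{equation}
Taking $\alpha=\Lambda$, we get $J(\lambda)\le\mathcal I$ for every feasible
$\lambda$, real or reduced.

\smallskip
{\it Step 2: an unconstrained maximum.}
For an integer $n\ge1$, consider the function
\begin{equation}\label{G}
G_n(\lambda)\equiv J(\lambda)-\frac1n\sum_{\vec s}F_\Lambda(\vec s)^n
\end{equation}
of a reduced $\lambda$. We check that it has a maximum. The function $\Lambda$
is finite exactly on $T\equiv\{(\vec s,a):\pi(\vec s,a)>0\}$, and its
restriction to $T$ ranges over a linear subspace $W$ of $\mathbb R^T$. By
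Eq.~(\ref{avg}) with $r=\pi$, $G_n$ is a continuous function of this
restriction. Since $(\sum x_a)^n\ge\sum x_a^n$ for $x_a\ge0$,
\[
G_n\le\sum_{(\vec s,a)\in T}
\Big[\pi(\vec s,a)\Lambda(\vec s,a)-\frac{\rho(a)^n}{n}e^{n\Lambda(\vec s,a)}\Big].
\]
Each bracket is bounded above and tends to $-\infty$ as
$\Lambda(\vec s,a)\to\pm\infty$. Hence $G_n\to-\infty$ at infinity in $W$, and
$G_n$ has a maximizer $\lambda_n$.

\smallskip
{\it Step 3: the maximizer closes the gap.}
Evaluate $\Lambda$ and $F\equiv F_\Lambda$ at $\lambda_n$, and define
\begin{equation}\label{rn}
r_n(\vec s|a)\equiv F(\vec s)^{n-1}e^{\Lambda(\vec s,a)},
\end{equation}
where $F^0\equiv1$. For every free entry,
\[
0=\frac{\partial G_n}{\partial\lambda(s,a,b)}
=\rho(a)\Big[P(s|a,b)-\sum_{\vec s:\,s_b=s}r_n(\vec s|a)\Big].
\]
For the other entries, both terms in the bracket are zero. Thus
$r_n\in\mathcal V$. Averaging Eq.~(\ref{rn}) over $a$ gives
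\begin{equation}\label{out}
r_n(\vec s)=F(\vec s)^n.
\end{equation}
The left-hand side is a probability, so $F\le1$ and $\lambda_n$ is feasible.
Wherever $r_n(\vec s,a)>0$, Eqs.~(\ref{rn},\ref{out}) give
\[
\log\frac{r_n(\vec s|a)}{r_n(\vec s)}
=\Lambda(\vec s,a)-\frac1n\log r_n(\vec s).
\]
Averaging with $r_n(\vec s,a)$ and using Eq.~(\ref{avg}), we obtain
\begin{equation}\label{gap}
\boxed{\;I(r_n)=J(\lambda_n)+\frac{H_n}{n}\;}
\end{equation}
where $H_n\le M\log d$ is the entropy of $r_n(\vec s)$. As
$J(\lambda_n)\le\mathcal I\le I(r_n)$, we conclude that
$J(\lambda_n)\to\mathcal I$.

\smallskip
{\it Step 4: attainment and real variables.}
Consider the points of $W$ given by the $\lambda_n$. By feasibility, their
coordinates are at most $-\log\rho(a)$. Their $\pi$-averages $J(\lambda_n)$ are
bounded below. So these points are bounded, and any limit point comes from a
feasible reduced $\lambda^*$ with $J(\lambda^*)=\mathcal I$. Now subtract
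$\delta>0$ from the free entries of $\lambda^*$. This lowers $J$ by $M\delta$
and makes every constraint strict. The entries $-\infty$ can then be replaced
by a sufficiently negative real number, keeping feasibility and the value
of $J$. Letting $\delta\to0$ proves (i).

\smallskip
{\it Step 5: the Lagrangian.}
If $r$ has a negative entry, then $\mathcal L\to+\infty$ as the corresponding
entry of $\alpha$ tends to $-\infty$. If $r$ has a wrong marginal, $\mathcal L$
is a nonconstant affine function of $\lambda$ and is again unbounded above. If
$r\in\mathcal V$, then $\lambda$ cancels by Eq.~(\ref{avg}), and
Ineq.~(\ref{gibbs}) says that $\mathcal L\le I(r)$ for
$\eta(\vec s)=r(\vec s)$. Conversely, let $e^{\alpha(\vec s,a)}$ tend to
$r(\vec s|a)/r(\vec s)$, or to $1$ where $r(\vec s)=0$. Then $F_\alpha\to1$, so
$\mathcal L\to I(r)$ for every $\eta$. This proves (ii). $\square$

\subsection{Vanishing probabilities}

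Ref.~\cite{mw} speaks of the maximum of $J$. If $P$ is strictly positive,
reduced variables are real, and part (i) gives a real maximizer. If $P$ has
zeros, the value $-\infty$ can be necessary. Take $M=1$, let $a$ be uniform on
$\{1,2\}$, and let $s=a$. Then $\mathcal I=\log2$, whereas the constraints
$e^{\lambda(s,1,1)}+e^{\lambda(s,2,1)}\le2$ force every entry of a real
$\lambda$, and hence $J$, to be smaller than $\log2$. Thus, the first supremum
in part (i) cannot in general be replaced by a maximum.

\section{Application: bounds with a known error}

The proof also gives a quantitative statement. For every finite C-box, every
input distribution and every integer $n\ge1$, any maximizer $\lambda_n$ of
$G_n$ is feasible and satisfies
\begin{equation}
J(\lambda_n)\le\mathcal I\le J(\lambda_n)+\frac{H_n}{n}
\le J(\lambda_n)+\frac{M\log d}{n}.
\end{equation}
Thus, $J(\lambda_n)$ is a lower bound on $\mathcal C_{ch}^{asym}$. If $\rho(a)$
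is optimal, its error is at most $(M\log d)/n$. The function $G_n$ is smooth
and concave in the free entries, because $F_\Lambda^n$ expands into a
nonnegative combination of exponentials of linear functions. The sum in
Eq.~(\ref{G}) still has $d^M$ terms, so we make no claim of computational
efficiency.

The case $n=1$ provides a check. The point $\lambda=\log P$ is stationary for
$G_1$, hence a maximizer, and its channel is the product channel $\pi$. There
$J=-H(\mathbf S|A)$, and Eq.~(\ref{gap}) becomes the familiar identity
$I(\mathbf S;A)=H(\mathbf S)-H(\mathbf S|A)$.

\section{Conclusion}

We have proved the duality theorem of Montina and Wolf for all finite C-boxes,
including those with vanishing probabilities, without the general theory of
convex duality. One stationarity equation gives a channel with the required
marginals, the normalization of that channel gives the constraints of the
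geometric program, and a logarithm gives the gap $H_n/n$ between the two
objective values.

\end{document}
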